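# The learning staircase of generative diffusion in long-range correlated landscapes: How close a trained score can come to the exact one

Claude

*Autonomous unpublished manuscript*

## Abstract

Garnier-Brun, Biroli, Mézard and Bouchaud computed the denoising error of the exact score for the Gibbs measure of an $N$-dimensional Gaussian potential with Hurst exponent $H\in(0,1)$. They conjectured that the shock structure of this landscape helps learned scores to generalise. We determine how closely any method trained on $n$ samples can approach the exact score, on average over the potential.

In the full replica-symmetry breaking phase, for $N\to\infty$ and $N^{k-1}\ll n\ll N^k$ with $k$ a fixed integer, the smallest relative entropy per coordinate of the data with respect to a learned law is
$$\frac1{2H}\prod_{i=2}^k\Big(1-\frac Hi\Big),$$
whatever the disorder strength. In the same regime, the smallest denoising error at fixed noise level solves their saddle-point equation, with a power series truncated after $k-1$ terms. No polynomial number of samples therefore attains the error of the exact score. A non-asymptotic bound further shows that a bounded relative entropy requires at least $N^{((1-H)/(2H)-o(1))N}$ samples.

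## 1 Introduction

A diffusion model has to learn its score from a finite training set. One may hope that correlations in the data make this possible in high dimension. Garnier-Brun, Biroli, Mézard and Bouchaud (GBMB) [1] proposed a model in which to examine this hope, the Gibbs measure of a long-range correlated Gaussian potential. They found that the exact reverse process first selects a pure state through a cascade of speciations. It then denoises within that state, with an error given by a replica equation. They left finite training sets open, and conjectured that the foam of shocks produced by the cascade favours generalisation. We ask how much of the performance of the exact score survives when only samples are available.

Existing results on learned scores mostly concern a given method. The empirical score needs exponentially many samples to avoid collapsing onto the training set [2]. Precise learning curves are known for random features and lazily trained networks [3, 4]. For data with planted low-rank cumulants, sample requirements of given classes of learners grow with the order of the cumulant [5, 6]. Nonparametric theory gives rates in $n$ at fixed dimension [7, 8]. In the positive direction, spin glasses with pairwise interactions can be learned efficiently even at low temperature [9].

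The closest precedent for our result is the staircase of Ghorbani, Mei, Misiakiewicz and Montanari [10], in which kernel regression learns one more polynomial degree for each power of the dimension. There the inputs are uniform and the values of the function are observed. Here the potential is never observed, and the samples come from its own glassy Gibbs measure. We know of no earlier exact learning curve, optimised over all estimators, for such a measure.

### The results in brief: a learning staircase

Expand the potential around the centre of a pure state. With $N^{k-1}\ll n\ll N^k$ samples, the best learner behaves as if it knew the terms of degree at most $k$ and nothing about the others. The table gives the resulting limits for $H=1/2$, with the noise variance equal to the width $\Delta_1$ of a state.

| Training set | Relative entropy per coordinate | Denoising error $/\Delta_1$ |
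|---|---|---|
| $1\ll n\ll N$ | 1 | 0.50 |
| $N\ll n\ll N^2$ | 0.75 | 0.38 |
| $N^2\ll n\ll N^3$ | 0.63 | 0.33 |
| $N^3\ll n\ll N^4$ | 0.55 | 0.31 |
| exact score | 0 | 0.25 |

The proof has three steps.

- The posterior law of the *disorder* given the samples is strongly log-concave at every temperature. This reduces learning to a question of linear approximation (Sec. 3).
- The internal measure at the lowest point of a smoothed potential is sub-Gaussian. This answers the approximation question without fine estimates on the marginally stable states (Sec. 4).
- The two steps identify how one more sample shifts the posterior mean of the disorder, which determines the denoising error (Sec. 5).

## 2 Setting

### 2.1 The data

We set $L=1$ in [1] and divide lengths by $\sqrt N$. Configurations lie on the unit sphere of $\mathbb R^N$, with uniform probability $\lambda$. The potential $V$ is a continuous centred Gaussian field with covariance $N\xi(x\cdot x')$, where
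$$\xi(q)=2^H\tilde\sigma^2\big[1-(1-q)^H\big]=\sum_{p\ge1}\beta_p^2q^p,\qquad \beta_p^2\asymp p^{-1-H}.$$
Its increments have variance $2N\tilde\sigma^2|x-x'|^{2H}$, as in [1]. The data law is $P_0=Z^{-1}e^{-V}\lambda$. Put
$$\Delta_1=\big[2^H\tilde\sigma^2H(1-H)\big]^{-1/H},\qquad q_1=1-\Delta_1,\qquad q_0=\frac1{2-H}.$$
The full replica-symmetry breaking phase, $\tilde\sigma>\tilde\sigma_{\rm AT}$, is the region $q_1>q_0$. The parameters $H\in(0,1)$ and $\tilde\sigma$ stay fixed as $N\to\infty$.

### 2.2 Learning from $n$ samples

Given $V$, draw a training set $D_n=(x^1,\dots,x^n)$ and a test point $x$ independently from $P_0$. At precision $\kappa$, the noised test point is $y=x+z/\sqrt{N\kappa}$, with $z$ standard Gaussian. Define
$$R_n=\inf_Q\ \mathbb E\,\mathrm{KL}(P_0\,\|\,Q_{D_n}),\qquad \mathcal E_n(\kappa)=\inf_{\hat x}\ \mathbb E\,|x-\hat x(y,D_n)|^2 .$$
The expectations include $V$. The infima run over all estimators, which may know $H$ and $\tilde\sigma$ and use unlimited computation. Both are attained by Bayes' rule, so $R_n$ is the conditional mutual information $I(x;V\mid D_n)$. We write $\Delta(\kappa)$ for the denoising error when $V$ is known.

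Let $a_1=1$ and $a_k=\prod_{i=2}^k(1-H/i)$, so that $a_k\sim k^{-H}/\Gamma(2-H)$. For $1\le k\le\infty$ and $h=\kappa\Delta_1>0$, let $t_k\in(0,1)$ solve
$$\frac t{1-t}-\sum_{1\le p<k}a_pt^p=h. \tag{1}$$
The left side is a power series with non-negative coefficients which increases from $0$ to $\infty$. Hence $t_k$ is unique, and it increases strictly with $k$. For $k=\infty$ the sum is $[(1-t)^{H-1}-1]/(1-H)$, and (1) is the planted saddle-point equation of [1, Sec. 5.2] for $\Delta/\Delta_1=1-t$.

**Theorem 1.** *Let $\tilde\sigma>\tilde\sigma_{\rm AT}$ and fix an integer $k\ge1$. If $n/N^{k-1}\to\infty$ and $n/N^k\to0$, then*
$$\frac{R_n}N\to\frac{a_k}{2H},\qquad\text{and}\qquad \mathcal E_n(\kappa)\to\Delta_1(1-t_k)\quad\text{for every fixed }\kappa>0 .$$

Both risks decrease with $n$, so these limits are asymptotic lower bounds for every $n=o(N^k)$.

**Corollary 2.** *Let $\tilde\sigma>\tilde\sigma_{\rm AT}$ and fix $\kappa>0$. Then $\Delta(\kappa)\to\Delta_1(1-t_\infty)$. For every fixed $k$ and $n=o(N^k)$,*
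$$\liminf_{N\to\infty}\,[\mathcal E_n(\kappa)-\Delta(\kappa)]\ge\Delta_1(t_\infty-t_k)>0 .$$

**Theorem 3.** *For every $\tilde\sigma>0$ there is $c=c(H,\tilde\sigma)>0$ such that, for all $N\ge2$ and $n\ge1$,*
$$R_n\ge c\,N\,(\log nN)^{-H}\,n^{-2H/(N-1)} .$$
*In particular, $R_n\to\infty$ whenever $n\le N^{\gamma N}$ with a fixed $\gamma<(1-H)/(2H)$.*

### 2.3 Features and pure states

At fixed $N$, the truncation of $V$ to orders $p\le M$ converges uniformly and almost surely as $M\to\infty$, by the Itô–Nisio theorem. The supremum of these truncations has Gaussian tails. By dominated convergence, $R_n$, $\mathcal E_n(\kappa)$ and $\Delta(\kappa)$ converge too. It therefore suffices to prove our limits for an arbitrary sequence of truncations $M=M(N)\ge N$. From now on,
$$-V(x)=\sqrt N\,g\cdot\varphi(x),\qquad \varphi(x)=\bigoplus_{p\le M}\beta_p\,x^{\otimes p},$$
where $g$ is a finite-dimensional standard Gaussian vector.

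We need two facts about the pure states, which are proved in Appendix A.

**Lemma 4.** *Let $\tilde\sigma>\tilde\sigma_{\rm AT}$.*

*(i) If $m$ is the projection of $x$ on the span of $D_\ell$, then $\lim_{\ell\to\infty}\limsup_{N\to\infty}\mathbb E\big||m|^2-q_1\big|=0$.*

*(ii) For each $q\in(q_1,1]$ there are $d\ge2$ and $\rho,c>0$ such that, with probability tending to one,*
$$P_0^{\otimes d}\big(|x^a\cdot x^b-q|\le\rho\ \text{ for all }a\ne b\big)\le e^{-cN}.$$

We also use the following form of the chain rule. If $X$ and $F'$ are independent given $(G,F)$, then
$$I(X;G\mid F,F')=I(X;G\mid F)-I(X;F'\mid F). \tag{2}$$

## 3 What one more sample reveals

### 3.1 A log-concave posterior

Consider a general family $p_g\propto e^{\sqrt N g\cdot\psi}\nu_0$, where $\nu_0$ is a probability measure and $|\psi|^2\le b$. Let $g$ be standard Gaussian, and draw $D_n$ and $x$ from $p_g$. We condition throughout on arbitrary values of the first $\ell\le n$ samples. Define
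$$J=\frac1N\,I(x;g\mid D_n),\qquad \delta=\frac{\mathbb E[g\mid D_n,x]-\mathbb E[g\mid D_n]}{\sqrt N}.$$

**Lemma 5.** *Let $A$ be an orthogonal projection, and let $\varepsilon,s>0$.*

*(a) $J\ge\frac12\mathbb E|\delta|^2$.*

*(b) There is a subspace $\mathcal L(g)$ of dimension at most $1+bnN/\varepsilon$ such that*
$$\mathbb E\,\delta\cdot A\psi(x)\ge(1+\varepsilon)^{-1}\,\mathbb E\,\mathrm{dist}\big(A\psi(x),\mathcal L(g)\big)^2 .$$

*(c) If $n>\ell$, then*
$$J\le\frac12\mathbb E|A\psi(x)|^2+\frac b{2(1+s)}+\frac{\operatorname{rank}(1-A)\log(1+s)}{2(n-\ell)N}.$$

*Proof.* Let $\mu(g)$ and $\Sigma(g)$ be the mean and covariance of $\psi$ under $p_g$, so that $\nabla\mu=\sqrt N\,\Sigma$. Given $D_n$, the vector $g$ has density proportional to $e^{-U}$, where
$$\nabla U=g+n\sqrt N\,\mu(g)-\sqrt N\sum_i\psi(x^i),\qquad \nabla^2U=1+nN\Sigma\succeq1 .$$
Bars will denote averages given $D_n$.

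(a) By the Bakry–Émery criterion and Herbst's argument [11], $\overline{e^{u\cdot(g-\bar g)}}\le e^{|u|^2/2}$ for all $u$. By the variational formula for relative entropy, any law with mean $\bar g+u$ is then at relative entropy at least $|u|^2/2$ from the posterior. Apply this to the law of $g$ given $(D_n,x)$.

(b) Since $\overline{\nabla U}=0$, we have $g-\bar g=\nabla U-n\sqrt N(\mu-\bar\mu)$. Integration by parts gives
$$\mathbb E\,\delta\cdot A\psi(x)=\frac1{\sqrt N}\,\mathbb E\,(g-\bar g)\cdot A(\mu-\bar\mu)=\mathbb E\operatorname{Tr}A\Sigma-n\,\mathbb E|A(\mu-\bar\mu)|^2 .$$
The Brascamp–Lieb inequality [12] states that $\operatorname{Var}f\le\overline{\nabla f\cdot(\nabla^2U)^{-1}\nabla f}$. Applied to the coordinates of $A\mu$, it bounds the last term by $\mathbb E\operatorname{Tr}\big[A\,nN\Sigma^2(1+nN\Sigma)^{-1}\big]$. Hence
$$\mathbb E\,\delta\cdot A\psi(x)\ge\mathbb E\operatorname{Tr}\big[A\Sigma(1+nN\Sigma)^{-1}\big]. \tag{3}$$
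Let $S$ project on the eigenvectors of $\Sigma$ with eigenvalue above $\varepsilon/(nN)$. Its rank is at most $bnN/\varepsilon$, because $\operatorname{Tr}\Sigma\le b$. The right side of (3) is at least $(1+\varepsilon)^{-1}\mathbb E|A(1-S)(\psi(x)-\mu)|^2$. Take for $\mathcal L$ the span of $A\mu$ and the range of $AS$.

(c) We use an averaging device familiar from [13]. Let $Y$ be $\sqrt s\,(1-A)g$ plus independent standard Gaussian noise. The posterior covariance of $g$ is at most the identity, so
$$\sum_{j=\ell}^{n-1}I(x^{j+1};Y\mid D_j)\le I(g;Y\mid D_\ell)\le\tfrac12\operatorname{rank}(1-A)\log(1+s). \tag{4}$$
Choose $j$ for which the summand is smallest. By (2),
$$NJ\le I(x;g\mid D_j)=I(x;Y\mid D_j)+I(x;g\mid D_j,Y).$$
Given $(D_j,Y)$, the posterior potential has Hessian at least $T=1+s(1-A)$. Observing $x$ multiplies the posterior by a factor whose logarithmic gradient is $\sqrt N(\psi(x)-\mu)$. The logarithmic Sobolev inequality [11] gives
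$$I(x;g\mid D_j,Y)\le\frac N2\,\mathbb E\big|T^{-1/2}(\psi(x)-\mu)\big|^2\le\frac N2\Big[\mathbb E|A\psi(x)|^2+\frac b{1+s}\Big].\qquad\square$$

### 3.2 A lower bound at every sample size

For a probability measure $\nu$, a vector-valued function $f$ and a subspace $\mathcal L$, the Cauchy–Schwarz inequality for the Hilbert–Schmidt norm gives
$$\int|\mathrm{Proj}_{\mathcal L}f|^2\,d\nu\le\Big(\dim\mathcal L\iint\big(f(x)\cdot f(x')\big)^2\,d\nu\,d\nu\Big)^{1/2}. \tag{5}$$

*Proof of Theorem 3.* Jensen's inequality gives $\log Z\ge-\int V\,d\lambda$. The disorder-averaged law of two samples therefore has density at most $e^{8N\xi(1)}$ with respect to $\lambda^{\otimes2}$. Under $\lambda^{\otimes2}$, the event $|x\cdot x'|>1-\eta$ has probability at most $(2\eta)^{(N-1)/2}$. Thus
$$\mathbb P(|x\cdot x'|>1-\eta)\le(C_0\eta)^{(N-1)/2},\qquad 0<\eta<1, \tag{6}$$
with $C_0=2e^{32\xi(1)}$.

Let $d=1+4\xi(1)nN$. Take $\eta=c_1n^{-2/(N-1)}$ and $K=\lceil C_1\eta^{-1}\log nN\rceil$. If the constant $c_1$ is small and $C_1$ is large, then for all $N\ge2$ and $n\ge1$,
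$$\mathbb E|x\cdot x'|^{2K}\le(C_0\eta)^{(N-1)/2}+e^{-2K\eta}\le\frac1{16d}.$$

Take $M\ge2K$, and let $A$ project on the orders $p\ge K$. Then $\alpha:=|A\varphi(x)|^2\ge cK^{-H}$ and $|A\varphi(x)\cdot A\varphi(x')|\le\alpha|x\cdot x'|^K$. Apply Lemma 5(b) with $\ell=0$ and $\varepsilon=1/4$. By (5), $\mathbb E\,\delta\cdot A\varphi(x)\ge\frac45\cdot\frac34\,\alpha$. By Lemma 5(a),
$$\frac{R_n}N\ge\mathbb E\,\delta\cdot A\varphi(x)-\frac\alpha2\ge\frac\alpha{10}\ge\frac{c}{10}K^{-H}.$$
Letting $M\to\infty$ completes the proof. $\square$

## 4 The staircase

We now assume $\tilde\sigma>\tilde\sigma_{\rm AT}$ and choose $A$ so that the bounds of Lemma 5 meet.

### 4.1 Expanding around the pure states

Let $\ell=\ell_N\to\infty$ slowly, and let $W$ be the orthogonal complement of the span of $D_\ell$. Write $x=m+v$ with $v\in W$. By Lemma 4(i) and a diagonal argument, $|m|^2\to q_1$ and $|v|^2\to\Delta_1$ in probability whenever $\ell$ grows slowly enough.

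Let $\Pi_j$ project on the tensors of order at most $\ell$ having exactly $j$ factors in $W$ and the others in $W^\perp$. Put $\Pi_{\le k}=\sum_{j\le k}\Pi_j$ and $A_k=1-\Pi_{\le k}$. Then $\operatorname{rank}\Pi_{\le k}\le(2\ell)^{\ell+1}N^k$. With $\xi_\ell$ the truncation of $\xi$ at order $\ell$,
$$\Pi_j\varphi(m+v)\cdot\Pi_j\varphi(m'+v')=\frac{\xi_\ell^{(j)}(m\cdot m')}{j!}\,(v\cdot v')^j. \tag{7}$$

It follows that $|\Pi_j\varphi(x)|^2\to c_j:=\xi^{(j)}(q_1)\Delta_1^j/j!$ in probability, and $\sum_{j\ge0}c_j=\xi(1)$. Since $\xi''(q)=\Delta_1^{-H}(1-q)^{H-2}$, we find
$$c_j=\frac{a_{j-1}}j=\frac{a_{j-1}-a_j}H\qquad(j\ge2).$$
The disorder strength has cancelled. Summing over $j>k$ gives
$$\mathbb E|A_k\varphi(x)|^2\to a_k/H\qquad(k\ge1). \tag{8}$$

### 4.2 Sub-Gaussian pieces at the bottom of the foam

The next lemma says that the component of degree $j$ cannot be approximated in $o(N^j)$ dimensions, even with knowledge of the disorder. Its proof is in the spirit of entropy-efficient decompositions of measures [14], with an extremal tilt in place of a random one.

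**Lemma 6.** *Fix $j\ge1$. Let $\mathcal L$ be a random subspace of dimension at most $d_N=o(N^j)$, such that $(\mathcal L,D_\ell)$ is independent of $x$ given $g$. Then $\mathbb E|\mathrm{Proj}_{\mathcal L}\Pi_j\varphi(x)|^2\to0$.*

*Proof.* Fix $\eta>0$, and let $\varepsilon<\Delta_1/2$ be chosen at the end. Cover $[q_1+\varepsilon,1]$ by finitely many intervals $(q-\rho/2,q+\rho/2)$ from Lemma 4(ii). Choose $\alpha>0$ smaller than all the corresponding ratios $c/(4d)$. We work on the event that these finitely many bounds hold, and condition on $(g,D_\ell,\mathcal L)$. It suffices to show that, for large $N$, the set
$$\mathcal B=\big\{x:\ |\mathrm{Proj}_{\mathcal L}\Pi_j\varphi(x)|^2\ge\eta,\ \ \big||m|^2-q_1\big|\le\varepsilon\big\}$$
has $P_0(\mathcal B)<\eta$. Suppose otherwise.

*A sub-Gaussian piece.* Let $\Lambda(u)=\log\int e^{u\cdot x}P_0(dx\mid\mathcal B)$, and let $u_*$ maximise $\Lambda(u)-|u|^2/(2\alpha N)$. Put $b=u_*/(\alpha N)$, and let $\nu$ be the tilt of $P_0(\cdot\mid\mathcal B)$ by $e^{u_*\cdot x}$. In the language of [1], $b$ is the lowest point of the smoothed potential of $P_0(\cdot\mid\mathcal B)$ at precision $\alpha$, and $\nu$ is the internal measure there. Maximality gives
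$$\int e^{u\cdot(x-b)}\,d\nu\le e^{|u|^2/(2\alpha N)}\qquad\text{for all }u. \tag{9}$$
In particular $b$ is the mean of $\nu$. Hence $|b|\le1$ and $\nu\le\eta^{-1}e^{2\alpha N}P_0$.

*Its centre is almost orthogonal to $W$.* By (9), the overlap of two samples from $\nu$ equals $|b|^2+O((\alpha N)^{-1/2})$ in $L^2$. If $|b|^2\ge q_1+\varepsilon$, one of the chosen events of Lemma 4(ii) has $\nu^{\otimes d}$-probability at least $1/2$. Its $P_0^{\otimes d}$-probability is then at least $\frac12(\eta e^{-2\alpha N})^d>e^{-cN}$, which is excluded. So $|b|^2<q_1+\varepsilon$.

Write $b=b_\parallel+b_W$ with $b_W\in W$. By (9), $\int|m-b_\parallel|^2d\nu\le\ell/(\alpha N)$. Since $\nu$ is carried by $\mathcal B$, we get $|b_\parallel|^2\ge q_1-\varepsilon-o(1)$. Therefore $|b_W|^2\le3\varepsilon$.

*Conclusion.* Put $f(x)=\Pi_j\varphi(m+v-b_W)$. On $\mathcal B$ we have $|m|^2\le(1+q_1)/2$, so the derivative in (7) is bounded independently of $\varepsilon$. Thus $|f(x)-\Pi_j\varphi(x)|^2\le C\varepsilon$. By (7) and (9),
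$$\iint\big(f(x)\cdot f(x')\big)^2d\nu\,d\nu\le C\iint\big((x-b)\cdot(v'-b_W)\big)^{2j}d\nu\,d\nu\le C'(\alpha N)^{-j}.$$
Now (5) gives $\eta\le2C\varepsilon+2\big(C'd_N/(\alpha N)^j\big)^{1/2}$. This fails for $\varepsilon<\eta/(4C)$ and large $N$. $\square$

### 4.3 The relative entropy

For later use we allow side information. Fix $k\ge1$. For $s\in[0,\infty)$, let $Y_s$ be $\sqrt s\,\Pi_{\le k}g$ plus independent standard Gaussian noise, and let $Y_\infty=\Pi_{\le k}g$. Put $\Theta_s=(1+s\Pi_{\le k})^{-1}$ and $\Theta_\infty=A_k$. For $F=(D_n,Y_s)$, define
$$\delta_F=\frac{\mathbb E[g\mid F,x]-\mathbb E[g\mid F]}{\sqrt N}.$$

**Proposition 7.** *Fix an integer $r\ge1$ and $s\in[0,\infty]$, and let $N^{r-1}\ll n\ll N^r$. If $\ell$ grows slowly enough, depending on the sequence $n$, then*
$$\frac1NI(x;g\mid F)=\frac12\,\mathbb E\big|\Theta_s^{1/2}A_r\varphi(x)\big|^2+o(1),\qquad \mathbb E\big|\delta_F-\Theta_sA_r\varphi(x)\big|^2\to0 .$$
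*Both statements also hold for $n=\ell$, $r=1$, $s=0$.*

*Proof.* Condition on $(D_\ell,Y_s)$. The law of $g$ is then a Gaussian of covariance $\Theta_s$, multiplied by the likelihood of $D_\ell$. Write $g=g_0+\Theta_s^{1/2}g'$, where $g_0$ is the mean of this Gaussian, and absorb $g_0$ into $\nu_0$. We are in the setting of Lemma 5, with $\psi=\Theta_s^{1/2}\varphi$ and $\delta_F=\Theta_s^{1/2}\delta$. Take $A=A_r$, which commutes with $\Theta_s$, and average the three bounds over the conditioning.

In (b), let $\varepsilon\to0$ so slowly that $\dim\mathcal L=o(N^{r+1})$. For fixed $K>r$, the vector $A\psi(x)$ is a combination of the $\Pi_j\varphi(x)$ with $r<j\le K$, with coefficients in $[0,1]$, plus a remainder. By (8), the remainder has mean square at most $a_K/H+o(1)$. Applying Lemma 6 and letting $K\to\infty$ gives
$$\mathbb E\,\delta\cdot A\psi\ge\mathbb E|A\psi|^2-o(1).$$

If $(2\ell)^{\ell+1}N^{r-1}/n\to0$, the last term of (c) vanishes for each value of its free parameter. Letting that parameter grow gives $2J\le\mathbb E|A\psi|^2+o(1)$. With (a),
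$$0\le\mathbb E|\delta-A\psi|^2\le2J-\mathbb E|A\psi|^2+o(1)\le o(1).$$
This proves both statements.

Taking $s=0$ and using (8) gives $R_n/N\to a_r/(2H)$. In particular $R_\ell/N\to1/(2H)$, since $1\ll\ell\ll N$. When $n=\ell$, this limit replaces (c) and the rest of the argument is unchanged. $\square$

This proves the first part of Theorem 1.

## 5 The denoising error of the best trained score

Fix $N^{k-1}\ll n\ll N^k$, and let $n_1=\lfloor\sqrt N\rfloor$. Take $\ell$ slow enough for Proposition 7 to apply to both $n$ and $n_1$. Put $B=\Pi_2+\dots+\Pi_k$, and
$$f(t)=\sum_{j=2}^kc_jt^j,\qquad i_k(h)=\frac12\min_{0\le t<1}\big[h(1-t)-f(t)-t-\log(1-t)\big].$$
The stationarity condition is (1). The minimiser is therefore $t_k$, and $i_k'(h)=(1-t_k)/2$. We shall prove
$$\frac1N\,I(x;y\mid D_n)\to i_k(\kappa\Delta_1). \tag{10}$$
By the I-MMSE relation [15], the left side is concave in $\kappa$ with derivative $\mathcal E_n(\kappa)/2$. Derivatives of concave functions converge where the limit is differentiable, so (10) completes the proof of Theorem 1.

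### 5.1 Lower bound: comparison with a planted model

Let $F=(D_n,Y_\infty)$. By (2) and the chain rule,
$$I(x;y\mid D_n)\ge I(x;y\mid F)=I(x;y,F\mid D_\ell)-I(x;F\mid D_\ell). \tag{11}$$
By (2), (8) and Proposition 7,
$$I(x;F\mid D_\ell)=I(x;g\mid D_\ell)-I(x;g\mid F)=\tfrac N2f(1)+o(N). \tag{12}$$

The disorder-averaged joint law of the samples is rotation invariant. Given $(D_\ell,m)$, the direction $w=v/|v|$ is therefore uniform on the unit sphere of $W$. Non-negativity of relative entropy gives
$$I(x;y,F\mid D_\ell)\ge I(w;y,F\mid D_\ell,m)\ge\mathbb E\Big[U(w)-\log\int e^{U(w')}dw'\Big] \tag{13}$$
for any function $U$ determined by $(y,F,m)$. We choose
$$U(w')=\sqrt N\big(g-\mathbb E[g\mid D_\ell]\big)\cdot B\varphi(m+|v|w')+N\kappa|v|\,y\cdot w' .$$

Write $g-\mathbb E[g\mid D_\ell]=\sqrt N\,\delta_{D_\ell}+\tilde g$. By the last case of Proposition 7, replacing $\delta_{D_\ell}$ by $A_1\varphi(x)$ changes $U$ by $o(N)$ in expected supremum norm. After this replacement, (7) gives
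$$U(w')=N\zeta(w\cdot w')+\sqrt N\,\tilde g\cdot B\varphi(m+|v|w')+\sqrt{N\kappa}\,|v|\,z\cdot w',$$
where $\zeta(t)=\kappa|v|^2t+\sum_{j=2}^k|\Pi_j\varphi(x)|^2t^j$.

Given $(D_\ell,x)$, the vector $\tilde g$ is centred and independent of $z$. So $U(w)$ has conditional mean $N\zeta(1)$.

Hargé's inequality [16] states that, if $X$ has a log-concave density with respect to the law of a standard Gaussian vector $G$, then $\mathbb E\Psi(X-\mathbb EX)\le\mathbb E\Psi(G)$ for every convex $\Psi$. The law of $g$ given $(D_\ell,x)$ is of this kind, and $\log\int e^U$ is convex in $\tilde g$. We may thus replace $\tilde g$ by $G$ in the last term of (13).

The noise in $U$ is now a Gaussian field with covariance $N\zeta(w'\cdot w'')$. The coefficients of $\zeta$ are bounded and converge in probability. By Gaussian interpolation, the free energy per coordinate is Lipschitz in them. We may therefore take $\zeta(t)=ht+f(t)$.

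We bound this planted free energy slice by slice, as in [17]. On the slice $w\cdot w'=r$, the field is a centred constant plus a spherical spin glass with mixture $q\mapsto\zeta(r^2+(1-r^2)q)-\zeta(r^2)$. Put $t=|r|$ and $\rho=t/(1+t)$, so that $r^2+(1-r^2)\rho=t$. The Crisanti–Sommers formula (18), with trial function $u=\mathbf 1_{[\rho,1]}$, bounds the limiting free energy of this spin glass by
$$\tfrac12\big[\zeta(1)-\zeta(t)+t-\log(1+t)\big].$$
The planted term adds $\zeta(r)\le\zeta(t)$, and the volume of the slice adds $\frac12\log(1-t^2)$.

The field has fixed degree, so its Lipschitz constant is $O(N)$ with overwhelming probability. Laplace's method on a finite grid of slices, with Gaussian concentration on each, then gives
$$\limsup\frac1N\,\mathbb E\log\int e^U\le\frac12\max_{0\le t<1}\big[\zeta(1)+\zeta(t)+t+\log(1-t)\big].$$
The right side of (13) is therefore at least $N[\frac12f(1)+i_k(h)]-o(N)$. With (11) and (12), this is the lower bound in (10).

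### 5.2 Upper bound: revealing the low degrees

Bounding the information by the Gaussian capacities of $W$ and of its $\ell$-dimensional complement gives, locally uniformly in the precision $\kappa'$,
$$\frac1NI(x;y\mid D_\ell)\le\frac12\log(1+\kappa'\Delta_1)+o(1). \tag{14}$$
Since $i_1(h)=\frac12\log(1+h)$, this settles $k=1$.

For $k\ge2$ we trade precision against side information, adapting the interpolation of [18]. Let $F_s=(D_{n_1},Y_s)$, and let $J(\kappa',s)=I(x;y\mid F_s)/N$ at precision $\kappa'\ge\kappa$. Write $\langle\cdot\rangle$ for the average given $(F_s,y)$, and $\Gamma$ for the corresponding covariance of $x$. Put $t=\mathbb E|\langle v\rangle|^2/\Delta_1$.

*Derivative in $\kappa'$.* Projecting $y$ on $W^\perp$ estimates $m$ with mean square error $\ell/(N\kappa')\to0$. Hence
$$\partial_{\kappa'}J=\tfrac12\mathbb E\operatorname{Tr}\Gamma=\tfrac12\Delta_1(1-t)+o(1). \tag{15}$$

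*Derivative in $s$.* Two applications of (2) give
$$NJ=I(x;y\mid D_{n_1})-I(g;Y_s\mid D_{n_1})+I(g;Y_s\mid D_{n_1},y).$$
Apply the I-MMSE relation to the last two terms, and then Proposition 7 with $r=1$:
$$\partial_sJ=-\frac12\,\mathbb E\big|\langle\Pi_{\le k}\delta_{F_s}\rangle\big|^2=-\frac{\mathbb E|\langle B\varphi(x)\rangle|^2}{2(1+s)^2}+o(1). \tag{16}$$
For each $s$ the error vanishes uniformly in $\kappa'$. It is also uniformly bounded, by Lemma 5(a) and (c).

*Concentration of the overlap.* For two replicas from $\langle\cdot\rangle$ we have $m\cdot m'\to q_1$ in probability. By (7),
$$\mathbb E|\langle B\varphi\rangle|^2=\mathbb E\big\langle f(v\cdot v'/\Delta_1)\big\rangle+o(1).$$
The variance of $v\cdot v'$ under $\langle\cdot\rangle$ is at most $2\|\Gamma\|_{\rm op}$, and $f$ is convex on $[0,\infty)$. Therefore
$$\mathbb E|\langle B\varphi\rangle|^2\ge f(t)-C\,(\mathbb E\operatorname{Tr}\Gamma^2)^{1/4}-o(1). \tag{17}$$
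The identity $\partial_{\kappa'}\mathbb E\operatorname{Tr}\Gamma=-N\,\mathbb E\operatorname{Tr}\Gamma^2$ [19] shows that $\mathbb E\operatorname{Tr}\Gamma^2$ has average at most $N^{-1/2}$ over any $\kappa'$-interval of length $N^{-1/2}$.

*Interpolation.* Let $\theta=s/(1+s)$ and follow the path $\kappa'=\kappa+\omega+(1-\theta)f'(t_k)/\Delta_1$, where $\omega\in[0,N^{-1/2}]$. Up to the errors in (15)–(17), convexity of $f$ gives
$$\frac{dJ}{d\theta}\le-\tfrac12\big[f'(t_k)(1-t)+f(t)\big]\le-\tfrac12\big[f'(t_k)(1-t_k)+f(t_k)\big].$$
The errors vanish after averaging over $\omega$ and integrating up to a fixed $\theta<1$. We use (14) at $\theta=0$, and the monotonicity of $J$ in $\kappa'$ at the other end:
$$\limsup_{N\to\infty}J(\kappa,s)\le\tfrac12\log\big(1+h+f'(t_k)\big)-\tfrac\theta2\big[f'(t_k)(1-t_k)+f(t_k)\big].$$
By (1), $1+h+f'(t_k)=1/(1-t_k)$. The right side therefore tends to $i_k(h)$ as $s\to\infty$.

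*Removing the side information.* Fix $s$. The argument of (4), with $\operatorname{rank}\Pi_{\le k}=o(nN)$, provides $j\in[n_1,n)$ such that $I(x;Y_s\mid D_j)=o(N)$. Then
$$I(x;y\mid D_n)\le I(x;y\mid D_j)\le I(x;Y_s\mid D_j)+I(x;y\mid D_j,Y_s)\le o(N)+NJ(\kappa,s).$$
This proves (10) and Theorem 1. $\square$

### 5.3 Back to the exact score

*Proof of Corollary 2.* By (2) and data processing, $0\le I(x;y\mid D_n)-I(x;y\mid g)\le R_n$. Apply Theorem 1 and (10), and let $k\to\infty$. This gives $I(x;y\mid g)/N\to i_\infty(h)$, where $i_\infty$ is defined with the full series $f$. Differentiating in $\kappa$ as before gives $\Delta(\kappa)\to\Delta_1(1-t_\infty)$. The gap follows from Theorem 1 and monotonicity in $n$. $\square$

GBMB found that the error leaves $\Delta_1$ as $\sqrt\kappa$, a signature of marginal stability. Equation (1) shows how much data a denoiser needs to reproduce this. As $h\to0$,
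$$t_1\sim h,\qquad t_2\sim\sqrt h,\qquad t_k\sim\sqrt{2h/H}\quad(k\ge3).$$
The exponent first appears on the second step, $n\gg N$. The amplitude of [1] first appears on the third, $n\gg N^2$.

## 6 Discussion

The exact-score error of [1] is the limit of a staircase, each step of which costs a factor $N$ in data. The relative entropy per coordinate on the $k$-th step decays only as $k^{-H}$.

The height of the steps does not depend on $\tilde\sigma$. The speciation window of [1] closes at the de Almeida–Thouless line and becomes arbitrarily broad at strong disorder. Yet the learning curve is the same throughout the phase, once errors and noise variances are measured in units of $\Delta_1$. A richer foam thus brings no gain, at leading order, in the optimal test log-likelihood or in the optimal rescaled denoising error.

This leaves room for the conjecture of [1] in other senses. We have not studied the quality of individual generated samples, the window $\kappa=O(1/N)$, or the inductive bias of a given network. The crossovers $n\asymp N^k$ remain open, as does attaining the steps by an efficient algorithm. We do not claim that Theorem 3 is sharp: for polynomial $n$ it loses a factor $(\log N)^H$ against Theorem 1.

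## Appendix A. Pure states of the data distribution

We prove Lemma 4 from standard results on spherical spin glasses. These are usually stated for rapidly decaying mixtures, so we indicate how they extend to ours.

### A.1 The free energy

For a polynomial mixture $\xi$, the Crisanti–Sommers formula [20, 21] states that $N^{-1}\mathbb E\log Z\to\inf_u\mathcal C(u)$, where
$$\mathcal C(u)=\frac12\Big[\int_0^1\xi'(q)u(q)\,dq+\int_0^{\hat q}\frac{dq}{\chi(q)}+\log(1-\hat q)\Big],\qquad\chi(q)=\int_q^1u . \tag{18}$$
The infimum is over distribution functions on $[0,1]$ with $u(\hat q)=1$ for some $\hat q<1$. Adding terms of total weight $\sum\beta_p^2=\varepsilon$ changes each side by at most $\varepsilon/2$. The formula thus holds for our $\xi$ along any truncations $M\to\infty$. By Gaussian concentration, $N^{-1}\log Z$ also converges in probability.

The replica solution [22, 1] is $u=0$ on $[0,q_0)$, $u=(1-\frac H2)(\Delta_1/(1-q))^{H/2}$ on $[q_0,q_1)$, and $u=1$ on $[q_1,1]$. It satisfies $\chi^{-2}=\xi''$ on $[q_0,q_1]$, and $\xi'(q_0)=q_0\xi''(q_0)$. By convexity, any other $\tilde u$ obeys
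$$\mathcal C(\tilde u)-\mathcal C(u)\ge\frac12\int_0^1(\tilde u-u)\,G\,dq,\qquad G(q)=\xi'(q)-\int_0^q\chi^{-2}.$$
We have $G=0$ on $[q_0,q_1]$ and $G'=\xi''-\chi^{-2}\le0$ elsewhere. So $G\ge0$ where $u=0$, and $G\le0$ where $u=1$. Hence $u$ is a minimiser.

An integration by parts gives $\mathcal C(u)=\Phi(q_1)$, where
$$\Phi(q)=e(q)+\tfrac12\big[\log(1-q)+\xi(1)-\xi(q)-(1-q)\xi'(q)\big],\qquad e(q)=q_0\sqrt{\xi''(q_0)}+\int_{q_0}^q\sqrt{\xi''}.$$
For $q_1<q<1$,
$$\Phi'(q)=-\frac{\big(1-(1-q)\sqrt{\xi''(q)}\big)^2}{2(1-q)}<0. \tag{19}$$

### A.2 The samples span the centres: proof of Lemma 4(i)

The limiting free energy is convex in each $\beta_p$. The smooth function $\beta_p\mapsto\mathcal C(u)$, with $u$ held fixed, touches it from above. It is therefore differentiable in $\beta_p$, and comparing derivatives gives $\mathbb E(x\cdot x')^p\to\int q^p\,du(q)$ for all $p$.

Differentiability also implies that each $p$-spin energy concentrates [23, Remark after Theorem 1]. Since all $\beta_p$ are non-zero, every subsequential limit of the overlap array satisfies the Ghirlanda–Guerra identities.

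By the Dovbysh–Sudakov representation, the off-diagonal entries of such a limit are $h_a\cdot h_b$, where the $h_a$ are independent samples from a random measure on a separable Hilbert space. Under these identities, $|h_a|^2$ equals the largest point of the support of the overlap law [24, Theorem 2.15], which is $q_1$. The limiting Gram matrix is thus $h_a\cdot h_b+\Delta_1\delta_{ab}$, and is invertible. Along the subsequence, $|x-m|^2$ converges in law to
$$\Delta_1+\min_{c\in\mathbb R^\ell}\Big[\big|h_0-\sum_ac_ah_a\big|^2+\Delta_1|c|^2\Big].$$
Almost surely, every ball around $h_0$ contains infinitely many $h_a$. Taking $c$ uniform on those indices shows that the minimum tends to zero as $\ell\to\infty$.

These subsequences can be chosen to realise any given $\limsup$, so it remains to note that the convergence in $\ell$ is the same for all of them. This holds because the Ghirlanda–Guerra identities determine the law of the array from the overlap law [24, Theorems 2.13 and 2.14]. $\square$

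### A.3 No finer structure: proof of Lemma 4(ii)

For $q=1$, take $d=2$ and use (6) with Markov's inequality. For $q_1<q<1$ we use a first-moment version of Subag's many-replica argument [25].

The series defining $V$ extends it to the interior of the ball. On the sphere $|b|^2=q$ it has mixture $t\mapsto\xi(qt)$, whose linear term acts as an external field. Here $\xi'(q)<q\xi''(q)$, and $(\xi'')^{-1/2}$ is concave. Under these conditions the zero-temperature formula [26, Theorem 1 and Proposition 2] gives, in probability,
$$\max_{|b|^2=q}(-V(b))\le Ne(q)+o(N).$$
The order-$p$ term has expected supremum at most $CN\beta_pq^{p/2}\sqrt p$ on this sphere. This summable bound justifies polynomial approximation. It also shows that the maximum per coordinate changes little when the radius changes little.

Let $\mathcal B$ be the set of $d$-tuples in Lemma 4(ii), and let $\bar x$ be the mean of a tuple. Then $\big||\bar x|^2-q\big|\le\rho+1/d$. Put $X=dV(\bar x)-\sum_aV(x^a)$, so that
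$$Z^dP_0^{\otimes d}(\mathcal B)\le\exp\Big(d\max_{\mathcal B}(-V(\bar x))\Big)\int_{\mathcal B}e^X\,d\lambda^{\otimes d}.$$
When all overlaps equal $q$, we have $x^a\cdot\bar x=|\bar x|^2=\bar q:=q+(1-q)/d$. By convexity of $\xi$,
$$\frac{\operatorname{Var}X}N\le d\,[\xi(1)-\xi(q)]-d^2[\xi(\bar q)-\xi(q)]\le d\,\big[\xi(1)-\xi(q)-(1-q)\xi'(q)\big].$$
The Gram determinant of such a tuple is at most $d(1-q)^{d-1}$. Under $\lambda^{\otimes d}$, the Gram matrix has density $\det^{(N-d-1)/2}$ up to a factor polynomial in $N$. Both estimates hold on $\mathcal B$ up to errors that vanish with $\rho$.

Apply Markov's inequality to the integral. For any $\varepsilon>0$, taking $d$ large and then $\rho$ small gives, with probability tending to one,
$$Z^dP_0^{\otimes d}(\mathcal B)\le e^{dN(\Phi(q)+\varepsilon)}.$$
Finally $N^{-1}\log Z\to\Phi(q_1)$, and $\Phi(q_1)>\Phi(q)$ by (19). $\square$
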